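# The Cost of Decoding the Index First in DNA Storage under Substitution Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decoders for DNA storage cluster the reads, decode the index of each cluster, and only then turn to the data. We determine the largest rate compatible with this order, over all codes, for uniform sampling and any discrete memoryless read channel. We assume that an index is decoded from the reads of one strand, that clusters rarely mix strands, and that strands whose index is not found are discarded. The optimum has a single-letter formula. It is achieved by concatenated codes that superimpose the data on the index.

If all transition probabilities are positive and one read can carry more than an index, the optimum is strictly below the channel capacity. For binary symmetric reads with error probability $p$, it strictly exceeds the appended-index rate of Lenz, Welter and Puchinger whenever the strand density is at most $1-h(2p(1-p))$. Yet, as the rate approaches its noiseless limit, index-first decoding on this channel needs at least $\rho(p)>1$ times as many reads as optimal decoding, and $\rho(p)=2$ at $p\approx0.02$.

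## I. Introduction

A DNA archive consists of many short strands that are kept in no particular order. A sequencer returns noisy reads of randomly chosen strands. The usual way to restore the order is to give every strand an index. The decoder groups the reads into clusters, decodes the index of each cluster, and passes the ordered clusters to an error-correcting code.

This design has a difficulty: the encoder does not know how often a strand will be drawn. An index that can be decoded from one read is overprotected on strands with many reads. An index that needs many reads forfeits all other strands.

The channel model goes back to [2], and its capacity is known for sufficiently long strands [3], [4]. If every strand is read exactly once, indexed strands that are decoded separately are optimal [5], [6]. For multiple draws, Lenz, Welter and Puchinger [1] append a coded index and combine $K$ strands into one inner block. Large blocks average out the draws seen by the data, but a gap to the capacity remains as $K\to\infty$. Other index-based schemes are analyzed in [7], [8]. Shomorony and Heckel [9, Sec. 4.3] point out that index-based schemes cease to be optimal under multiple draws. Wang and Guruswami [10] reach the capacity, given the clusters, by adding an index codeword to the data and alternating between index decoding and data decoding. We know of no converse that covers arbitrary ways of embedding an index that is decoded first.

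In this work, we ask whether the gap left in [1] is a weakness of the index code or the price of decoding the index first. It is partly each, and we determine the two parts exactly. Theorem 1 gives the best rate in the index-first class of Section II-C, for every discrete memoryless read channel and every strand density. Its corollaries show that a loss is unavoidable when all transition probabilities are positive and the strand density is below the capacity of one read. For binary symmetric reads and $p\to0$, the best index reduces the gap of [1] from order $p\log(1/p)$ to order $p$. At high coverage, in contrast, no index improves the exponent with which the rate approaches its limit.

The construction uses superposition coding [11]. In the binary case it adds biased data to a known random word, as watermark codes do for synchronization [12]. The converse combines Gallager's auxiliary variable for degraded broadcast channels [13], Marton's coupling [14], and a count of lost orderings in the spirit of [2], [5].

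## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, $h$ for the binary entropy function, and $a\star b=a(1-b)+b(1-a)$. The logarithm $\log$ is binary.

A tuple of sequences is *typical* for a distribution if its joint type is within total variation distance $\delta$ of it and has no mass outside its support. We use the standard typicality estimates [15]. The symbol $\delta'$ denotes terms that can be made arbitrarily small by taking $\delta$ small and then the length large.

### A. Channel Model

The input is $\mathbf x=(\mathbf x_1,\dots,\mathbf x_M)$ with $\mathbf x_i\in\mathcal X^L$. The channel draws $N=cM$ strands uniformly with replacement. Each drawn strand passes independently through a discrete memoryless channel $W:\mathcal X\to\mathcal Y$ with finite alphabets. We fix the coverage $c>0$ and the strand density $\beta=(\log M)/L>0$, and let $M\to\infty$. Rates are in bits per stored symbol, messages are uniform, and $C$ is the capacity under average error probability.

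Let $D_i$ be the number of draws of strand $i$. It is convenient to give each strand infinitely many potential reads, of which the first $D_i$ are observed. We write $\mathbf y_i^d$ for the first $d$ of them. The letter $D$ denotes a Poisson variable with pmf $p_c(d)=e^{-c}c^d/d!$.

In the *Poisson model*, we keep the sequence of draws but replace $N$ by a Poisson variable of mean $cM$. The $D_i$ then become independent copies of $D$. On average, this adds or removes $O(\sqrt M)$ reads. By the Cauchy–Schwarz inequality, the affected strands carry $o(M)$ reads on average.

### B. Channel Capacity and Related Quantities

Let $C_d$ be the capacity of the channel that outputs $d$ independent reads of one symbol. For the binary symmetric channel (BSC) with error probability $p\in(0,1/2)$, put

$$
C^\circ=\sum_{d\ge1}p_c(d)(C_d-\beta),\qquad
R_{\max}=\max_{j\ge1}\Big(1-\frac{\beta}{C_j}\Big)\sum_{d\ge j}p_c(d)C_d .
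$$

It is known that $C=C^\circ$ if $p<1/8$ and $2\beta<1-h(4p)$ [3], and [4] enlarges this range. The rate $R_{\max}$ is the limit of the scheme of [1] for $K\to\infty$.

For general $W$ and a distribution $P_{UX}$, let $Y^d=(Y_1,\dots,Y_d)$ be independent reads of $X$, so that $U-X-Y^d$ is a Markov chain. Define

$$
I_d=I(X;Y^d),\qquad F_d=I(X;Y^d\mid U),\qquad g_d=\min\{I_d-\beta,\ d(I_1-\beta)\}
$$

for $d\ge1$, and $I_0=F_0=g_0=0$.

The increments $F_d-F_{d-1}=H(Y_d\mid Y^{d-1},U)-H(Y_1\mid X)$ are nonnegative and nonincreasing. Thus $F_d$ is concave in $d$, and so is $I_d$. Since $F_d/d$ is nonincreasing and $I_d-F_d=I(U;Y^d)$ is nondecreasing,

$$
F_j\le g_j\quad\Longrightarrow\quad F_d\le g_d\quad\text{for all } d\ge j\ge1, \tag{1}
$$

and likewise with strict inequalities. Moreover,

$$
I_k-\beta\ge\frac kd\,g_d\qquad(1\le k\le d), \tag{2}
$$

because the left side is concave in $k$ and the inequality holds at $k=1$ and $k=d$.

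### C. Index-First Decoding

An *index decoder* is a map $\varphi$ from finite nonempty multisets of words in $\mathcal Y^L$ to $[M]\cup\{\bot\}$. It may depend on the code in any way.

A set of reads is *accepted* if $\varphi$ does not return $\bot$ on it. It is *mixed* if its reads come from at least two strands. Let $M_{\rm C}$ be the least number of reads whose deletion leaves no accepted mixed set. Strand $i$ is *located* if $\varphi$ returns $i$ on some set of reads of strand $i$.

**Definition.** A sequence of codes is *index-first decodable* if there are index decoders such that

- **(A)** $\mathbb E[M_{\rm C}]=o(M)$, and
- **(B)** the message can be recovered, with vanishing error probability, from the reads of the located strands, each labeled with its origin.

The supremum of the rates of such sequences is denoted by $C_{\rm ix}$.

The first two decoding stages of [1] correspond to the map that accepts sufficiently large sets of small Hamming diameter and returns their decoded index. Condition (A) plays the role of the bound on wrong clusters there.

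The definition does not prescribe where or how the index is stored. Whether it can be decoded may depend on the position, the data and the noise. Condition (B) is generous, since it removes all index errors, completes all located clusters, and permits any decoder for the data. Our construction does not need this help. What the definition excludes is using data decoded from other strands to locate a strand, as in [10].

### D. Concatenated Coding Scheme

The parameters are a distribution $P_{UX}$ on finite alphabets, integers $j\le\Delta$ and $K$, a margin $\epsilon>0$, and rates $R_{\rm in},R_{\rm out}$. We ignore rounding.

Each position $i$ receives an *address* $\mathbf u_i$, drawn independently from $P_U^L$. The message is encoded by a Reed–Solomon code of length $M/K$ and rate $R_{\rm out}$, whose symbols have $KLR_{\rm in}$ bits. Each symbol is stored in a block of $K$ strands.

For every block, every symbol value $w$ and every position $i$ of the block, we draw a strand $\mathbf x_i(w)$ independently from $P_{X|U}^L(\cdot\mid\mathbf u_i)$. These strands form the inner code. No part of a strand is reserved for the index, so the overall rate is $R_{\rm in}R_{\rm out}$.

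### E. Decoding Procedure

A set of $d$ reads *matches* $i$ if, together with $\mathbf u_i$, it is typical for $P_{UY^d}$. The decoder has three stages.

1. *Clustering and index decoding.* For a set $S$ with $j\le|S|\le\Delta$, put $\varphi(S)=i$ if $i$ is its only match. In all other cases put $\varphi(S)=\bot$. Let $S_i$ be a largest set with $\varphi(S_i)=i$, or the empty set if there is none.
2. *Inner decoding.* Consider a block with $\sum_iF_{|S_i|}\ge K(R_{\rm in}+\epsilon)$. Output $w$ if it is the only value for which $(\mathbf u_i,\mathbf x_i(w),S_i)$ is typical at every position $i$ of the block. In all other cases declare an erasure.
3. *Outer decoding.* Correct errors and erasures in the Reed–Solomon code.

For fixed parameters, the size of the tables and the running time are polynomial in $M$. The degree depends on the parameters.

## III. Optimal Rates Using Index-First Decoding

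Section III-A contains the main statement and its consequences. Section III-B provides three lemmas, and Section III-C completes the proof.

### A. Main Statement and Discussion

**Theorem 1.** *For every discrete memoryless read channel and all $c,\beta>0$,*

$$
C_{\rm ix}=\max_{j\ge1}\ \max_{P_{UX}}\ \sum_{d\ge j}p_c(d)\,I(X;Y^d\mid U), \tag{3}
$$

*where the inner maximum is subject to*

$$
I(U;Y^j)\ge\beta,\qquad I(X;Y^j\mid U)\le j\big(I(X;Y_1)-\beta\big). \tag{4}
$$

*An empty maximum is $0$, and $|\mathcal X|+1$ values of $U$ suffice. Every rate below $C_{\rm ix}$ is achieved by a scheme as in Sections II-D and II-E.*

**Remark 1.** Together, the constraints (4) read $F_j\le g_j$. The first says that $j$ reads reveal the address. The second prevents reads of different strands from imitating a cluster. Only the second constraint uses (A) in the converse. If the true clusters are provided for free, (3) with the first constraint alone remains an upper bound.

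All quantities in (3) and (4) are weakly continuous functions of the law of the posterior $P_{X|U}(\cdot\mid U)$, and these laws form a compact set. The support lemma [15], applied to $P_X$, $F_j$ and the objective, gives the cardinality bound. The objective is at most $\Pr(D\ge j)\log|\mathcal X|$, so the maximum over $j$ is attained as well.

Our first consequence is that no choice of index removes the loss.

**Corollary 1.A.** *If all transition probabilities of $W$ are positive and $\beta<C_1$, then $C_{\rm ix}<C$.*

*Proof.* Lemma 3 below shows that $C\ge\sum_dp_c(d)g_d$ for every input distribution with $I_1>\beta$. In particular, $C>0$. We may therefore assume that the optimum in (3) is positive. At the optimum we then have $F_1>0$ and, by (4), $I_1>\beta$.

By (1), $F_d\le g_d$ for all $d\ge j$. If $j\ge2$, the positive term $p_c(1)g_1$ is missing from (3), and the claim follows. If $j=1$, it suffices to show $F_2<g_2$.

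Suppose that $I(U;Y^2)=I(U;Y_1)$. By symmetry and positivity,

$$
P(u\mid y_1)=P(u\mid y_1,y_2)=P(u\mid y_2)\quad\text{for all }y_1,y_2 .
$$

Then $I(U;Y_1)=0$, which contradicts (4). Hence $F_2<I_2-\beta$.

Next, $F_1>0$ means that $\operatorname{Var}(W(y|X)\mid U=u)>0$ for some $y$ and $u$. This variance is the conditional covariance of the indicators of $Y_1=y$ and $Y_2=y$. Therefore

$$
F_2=2F_1-I(Y_1;Y_2\mid U)<2F_1\le2(I_1-\beta).\qquad\blacksquare
$$

We now turn to the BSC. Let $f_d(\alpha)=I(X;Y^d)$ for $X\sim\mathrm{Ber}(\alpha)$. Mixing $P_{UX}$ with its complemented copy, on a disjoint alphabet for $U$, preserves every $F_d$ and raises $I_d$ to $C_d$. So we may take $X$ uniform, and (3) becomes a maximum over random variables $A\in[0,1/2]$:

$$
C_{\rm ix}=\max_{j,A}\Big\{\sum_{d\ge j}p_c(d)\,\mathbb Ef_d(A):\ \mathbb Ef_j(A)\le\min\{C_j-\beta,\ j(C_1-\beta)\}\Big\}. \tag{5}
$$

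An appended index corresponds to $A\in\{0,1/2\}$: each symbol carries either only index or only data. A constant $A=\alpha$ corresponds to adding data of bias $\alpha$, modulo 2, to a uniform address of full length.

**Corollary 1.B.** *Consider the BSC with $\beta<C_1$. Let $\alpha^*\in(0,1/2)$ solve $h(\alpha^*\star p)=1-\beta$, and put $R_1=\sum_{d\ge1}p_c(d)f_d(\alpha^*)$.*

1. *The optimum in (5) for $j=1$ is $R_1$. Moreover, $C_{\rm ix}=R_1$ if $C^\circ-R_1\le p_c(1)(C_1-\beta)$.*
2. *If $\beta\le1-h(p\star p)$, then $R_{\max}<C_{\rm ix}$.*
3. *For fixed $c$ and $\beta<1$, as $p\to0$,*
$$
C^\circ-C_{\rm ix}=\Theta(p),\qquad C^\circ-R_{\max}=\Theta\big(p\log(1/p)\big).
$$

For $p<1/4$, the range in part 2 contains the range of $\beta$ treated in [1].

*Proof.* 1) Let $U$ be a uniform bit and $X=U+\mathrm{Ber}(\alpha)$. With $s=(1-2\alpha)^2$,

$$
C_d-f_d(\alpha)=I(U;Y^d)=\mathbb E\,\Phi(s\tau_d^2), \tag{6}
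$$

where

$$
\Phi(t)=1-h\Big(\frac{1-\sqrt t}2\Big)=\sum_{k\ge1}\frac{t^k}{2k(2k-1)\ln2},\qquad
\tau_d=\tanh\Big(\frac{|d-2S|}2\ln\frac{1-p}p\Big)
$$

and $S\sim\mathrm{Bin}(d,p)$. Here $\tau_1=1-2p$, and every value $\tau$ of $\tau_d$ is either $0$ or at least $\tau_1$.

For $\tau\ge\tau_1$, the quantity $\Phi(s\tau^2)$ is an increasing convex function of $\Phi(s\tau_1^2)$. This is a form of Mrs. Gerber's lemma [16]. To see it, note that the ratio of the two derivatives in $s$ is an average of $(\tau/\tau_1)^{2k}$, with weights that shift to larger $k$ as $s$ grows.

By Jensen's inequality, the constraint $\mathbb E[C_1-f_1(A)]\ge\beta$ thus implies $\mathbb Ef_d(A)\le f_d(\alpha^*)$ for every $d$. This proves the first claim. By (1), every $j\ge2$ gives at most $C^\circ-p_c(1)(C_1-\beta)$, which proves the second.

2) We have $1-h(p\star p)=2C_1-C_2$. The assumption and concavity give $C_j\le C_1+(j-1)(C_1-\beta)$, so the constraint in (5) is $\mathbb Ef_j(A)\le C_j-\beta$.

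Let $j$ attain $R_{\max}$, and put $\Psi=\sum_{d\ge j}p_c(d)f_d$. As $\alpha\to0$, the ratio $f_d(\alpha)/\alpha$ tends to $d$ times the divergence between the two rows of the BSC. Fatou's lemma yields

$$
\liminf_{\alpha\to0}\frac{\Psi(\alpha)}{f_j(\alpha)}\ge\sum_{d\ge j}p_c(d)\frac dj>\sum_{d\ge j}p_c(d)\frac{C_d}{C_j}=\frac{\Psi(1/2)}{C_j}.
$$

Let $A$ take a sufficiently small positive value and the value $1/2$, with weights such that $\mathbb Ef_j(A)=C_j-\beta$. Then $\mathbb E\Psi(A)>(C_j-\beta)\Psi(1/2)/C_j=R_{\max}$.

3) By (6), $C^\circ-R_1=\sum_{d\ge1}p_c(d)\big(I(U;Y^d)-\beta\big)$, evaluated at $\alpha^*$. As $p\to0$, the bias $\alpha^*$ tends to a point of $(0,1/2)$. Each difference in the sum therefore lies between $0$ and $h(\alpha^*\star p)-h(\alpha^*)=O(p)$. For $d=3$, a majority vote shows that the difference is at least $h(\alpha^*\star p)-h(\alpha^*\star3p^2)=\Omega(p)$. Part 1 now gives the first estimate.

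In $R_{\max}$, each $j\ge2$ again loses at least $p_c(1)(C_1-\beta)$ against $C^\circ$, while $j=1$ loses $\beta\sum_{d\ge2}p_c(d)(C_d/C_1-1)$. The second estimate follows from $1-C_1=h(p)$ and $1-C_2=O(p)$. $\blacksquare$

It is shown in [1] that the gap also vanishes as $c\to\infty$. The picture changes if we measure the loss in reads. Let $c_{\rm ix}(\eta)$ and $c_{\rm opt}(\eta)$ be the infima of the coverages at which $C_{\rm ix}$ and $C$, respectively, reach $1-\beta-\eta$. Here $1-\beta$ is the noiseless limit [2].

**Corollary 1.C.** *Consider the BSC with fixed $p$ and $\beta<C_1$. Put $Z=2\sqrt{p(1-p)}$. Let $\xi\in(0,1)$ and $E$ be defined by*

$$
E=\xi\ln(1/Z)=1-\xi+\xi\ln\xi .
$$

*Then $1-\beta-C_{\rm ix}=e^{-c(E+o(1))}$ as $c\to\infty$, and*

$$
\liminf_{\eta\to0}\frac{c_{\rm ix}(\eta)}{c_{\rm opt}(\eta)}\ge\rho(p):=\frac{1-Z}{E}\in(1,2].
$$

*We have $\rho(p)=2$ exactly when $2Z\ln(1/Z)=1-Z$, that is, at $p\approx0.0207$.*

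*Proof.* Let $\gamma_j=\sum_{y\in\{0,1\}^j}\min_xP(Y^j=y\mid X=x)$. This sequence is nonincreasing, and the words of weight $\lceil j/2\rceil$ give $\gamma_j\ge Z^{j+o(j)}$.

The $j$-draw channel is a degraded version of an erasure channel with erasure probability $\gamma_j$. Thus (4) implies $\beta\le(1-\gamma_j)I(U;X)$, and so $F_d\le H(X\mid U)\le1-\beta-\beta\gamma_j$ for every $d$. Theorem 1 gives

$$
1-\beta-C_{\rm ix}\ge\min_j\max\{(1-\beta)\Pr(D<j),\ \beta\gamma_j\}.
$$

At $j^*=\lceil\xi c\rceil$, both $\Pr(D<j^*)$ and $Z^{j^*}$ equal $e^{-c(E+o(1))}$. By monotonicity in $j$, the right side is at least $e^{-c(E+o(1))}$.

For the other direction, $h(a)\le2\sqrt{a(1-a)}$ gives $C_d\ge1-Z^d$. Under uniform input, $g_d=C_d-\beta$ for all $d$ above some constant $d_0$. Choosing $F_{j^*}=C_{j^*}-\beta$, we obtain

$$
C_{\rm ix}\ge\Pr(D\ge j^*)(C_{j^*}-\beta)\ge1-\beta-\Pr(D<j^*)-Z^{j^*}. \tag{7}
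$$

This proves the first claim. Since $1-\beta-C_{\rm ix}\ge(1-\beta)e^{-c}$ for every $c$, it follows that $c_{\rm ix}(\eta)=(1+o(1))\ln(1/\eta)/E$.

Lemma 3 gives

$$
1-\beta-C\le\Pr(D\le d_0)+\mathbb EZ^D=e^{-c(1-Z+o(1))},
$$

which proves the bound on the ratio.

Finally, on $(0,1)$ the function $x\ln(1/Z)$ increases and $1-x+x\ln x$ decreases. Their sum has its unique minimum $1-Z$ at $x=Z$. Hence $2E\ge1-Z$, with equality exactly when $\xi=Z$. Also, $E$ is at most the larger of the two values at $x=Z$. Both values are positive, so $E<1-Z$. $\blacksquare$

**Remark 2.** The middle expression in (7) is already the rate expression of [1] for $K=1$. In the exponent at high coverage, neither larger blocks nor a better index gains anything.

### B. Lemmas

The first lemma controls clustering errors and index errors together.

**Lemma 2.** *Let the pairs $(\mathbf u_i,\mathbf x_i)$ be independent with law $P_{UX}^L$. Fix $i$ and $0\le e<d\le\Delta$. The expected number of sets of $d$ reads that match $i$ and contain exactly $e$ reads of strand $i$ is at most*

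$$
2^{-L((1-e/d)(g_d-F_d)-\delta')}.
$$

*The bound for $e=0$ also holds for the number of $d$-sets that match a fresh address, independent of all strands.*

*Proof.* Suppose the other reads come from $r$ further strands, with multiplicities $d_1+\dots+d_r=d-e$. The number of such patterns is bounded. The expected number of sets with a given pattern is at most $M^r(N/M)^d=c^d2^{r\beta L}$.

Condition on the draws, on $\mathbf u_i$ and on the $e$ reads of strand $i$. At most $2^{L(H(Y^d|U)-H(Y^e|U)+\delta')}$ values of the other reads produce a match. Each has probability at most $2^{-L(\sum_sH(Y^{d_s})-\delta')}$, because the further strands are independent with law $P_X^L$.

The terms $(d-e)H(Y_1\mid X)$ cancel. Up to $\delta'$, the exponent of the expected count is therefore

$$
F_d-F_e-\sum_{s=1}^r(I_{d_s}-\beta).
$$

Concavity gives $F_d-F_e\le(1-e/d)F_d$. By (2), the sum is at least $(1-e/d)g_d$. The same calculation applies to a fresh address. $\blacksquare$

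The next bound is used only in the corollaries. For small $\beta$ it is the rate of [3], and [4, Thm. 5] states a bound that is at least as large. We include a proof to keep our comparisons self-contained.

**Lemma 3.** *For every $P_X$ with $I_1>\beta$, we have $C\ge\sum_dp_c(d)g_d$.*

*Proof.* Draw all symbols of all codewords independently from $P_X$. Put $\Gamma=\sum_{d\le\Delta}p_c(d)g_d-\epsilon$. Say that a strand *fits* $d$ if it is jointly typical with some $d$ reads; every strand fits $0$.

The decoder looks for a unique codeword whose strands fit numbers $e_1,\dots,e_M\le\Delta$ with $\sum_ig_{e_i}\ge M\Gamma$. By the law of large numbers, the stored codeword qualifies with probability tending to one.

Apply Lemma 2 with $U=X$ and a fresh address, and then Markov's inequality. With probability tending to one, the reads are such that a fresh strand fits $d$ with conditional probability at most $2^{-L(g_d-\delta')}$, for every $d\le\Delta$.

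The strands of any other codeword are independent of each other and of the reads. Such a codeword therefore qualifies with probability at most $(\Delta+1)^M2^{-ML(\Gamma-\delta')}$. A union bound shows that all rates below $\Gamma-\delta'$ are achievable. Let $\delta,\epsilon\to0$ and then $\Delta\to\infty$. $\blacksquare$

For the converse, consider any sequence of codes and index decoders in the Poisson model. We sort the strands by the number of reads that their index needs. Fix integers $\Delta$ and $m$, and define

$$
q_j(i,x)=\Pr\big(\varphi(\mathbf y_i^j)=i\mid\mathbf x_i=x\big),\qquad
J_i=\min\{j\in[\Delta]:\ q_j(i,\mathbf x_i)\ge1/m\},
$$

with $J_i=\infty$ if there is no such $j$. Put $\mathbf J=(J_i)$ and $\mathbf D=(D_i)$, and let

$$
B_j=\{i:\ J_i=j,\ D_i\ge j\},\qquad M_j=\mathbb E\,|\{i:J_i=j\}|.
$$

The following lemma shows that even the small success probability $1/m$ forces the constraints (4).

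**Lemma 4.** *Fix $j\le\Delta$. For each $M$ with $M_j>0$ there is a distribution $P_{UX}$ such that*

$$
I\big(\mathbf x;(\mathbf y_i^{D_i})_{i\in B_j}\mid\mathbf D,\mathbf J\big)\le M_jL\sum_{d\ge j}p_c(d)F_d, \tag{8}
$$

$$
M_j\big(F_j-(I_j-\beta)\big)\le o(M). \tag{9}
$$

*If (A) holds, the same distributions satisfy*

$$
M_j\big(F_j-j(I_1-\beta)\big)\le o(M). \tag{10}
$$

*Proof.* Write $B=B_j$, $G=(\mathbf J,B)$ and $n=\mathbb E|B|=M_j\Pr(D\ge j)$.

The vector $\mathbf J$ is a function of $\mathbf x$, and given $\mathbf J$, the set $B$ is a function of $\mathbf D$. Hence, given $G$, the vector $\mathbf D$ is independent of $\mathbf x$ and the potential reads. Each $D_i$ with $i\in B$ then has the law of $D$ conditioned on $D\ge j$.

*Step 1: the auxiliary variable.* Order the symbol positions $t=(i,\ell)\in B\times[L]$ lexicographically. Let $X_t$ be the stored symbol. Let $U_t$ consist of $G$, $t$, and the symbols of the first $j$ reads at all earlier positions.

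Select a value of $G$ and a position $t\in B\times[L]$ with probability $\Pr(G)/(nL)$, and let $P_{UX}$ be the resulting law of $(U_t,X_t)$. With $\mathbf y_B^j=(\mathbf y_i^j)_{i\in B}$, the chain rule gives

$$
H(\mathbf y_B^j\mid G)=nL\,H(Y^j\mid U). \tag{11}
$$

Expand the left side of (8) by the chain rule in the same order. In the output entropy at position $t$, keep only $U_t$ and $D_i$ in the conditioning. This can only increase the entropy. Since $W$ is memoryless, the term at $t$ is at most $I(X_t;Y_t^{D_i}\mid U_t,D_i)$, where $Y_t^{D_i}$ denotes the $D_i$ read symbols at $t$. Averaging gives $nL\sum_{d\ge j}p_c(d)F_d/\Pr(D\ge j)$, which proves (8).

*Step 2: passing to correctly decoded tuples.* Color the elements of $B$ independently and uniformly with $m$ colors, and let $T$ be one color class. By subadditivity,

$$
H(\mathbf y_B^j\mid G)\le m\,H(\mathbf y_T^j\mid G,T),\qquad\mathbb E|T|=n/m. \tag{12}
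$$

We can generate $T$ in a second way. Include $i\in B$ if $\varphi(\mathbf y_i^j)=i$ and an independent coin with success probability $1/(m\,q_j(i,\mathbf x_i))$ succeeds. Given $\mathbf x$ and $\mathbf D$, each element is again included independently with probability $1/m$. So $(\mathbf x,G,T)$ has the same law in both experiments.

Write $\tilde{\mathbf y}_i$, $i\in T$, for the tuples of the second experiment. Given $(\mathbf x,G,T)$, they are independent. Each follows a product law on $(\mathcal Y^j)^L$ conditioned on an event of probability at least $1/m$.

Marton's inequality [14] states that such a conditioned law can be coupled to the product law with expected Hamming distance at most $\theta L$, where $\theta=\sqrt{(\ln m)/(2L)}\to0$. Apply this coupling independently for each $i\in T$. By Fano's inequality at each position and concavity,

$$
H(\mathbf y_T^j\mid G,T)\le H(\tilde{\mathbf y}_T\mid G,T)+ML\big(h(\theta)+\theta j\log|\mathcal Y|\big). \tag{13}
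$$

The coupling also shows that the average law of a symbol of $\tilde{\mathbf y}_T$ is within total variation distance $\theta$ of $P_{Y^j}$.

*Step 3: shuffling the tuples.* List the tuples $\tilde{\mathbf y}_i$ in uniformly random order. Applying $\varphi$ to the list recovers the order. Given $(G,T)$, the entropy of the list thus equals $H(\tilde{\mathbf y}_T\mid G,T)+\mathbb E\log|T|!$. By subadditivity and concavity, it is at most $(nL/m)(H(Y^j)+o(1))$.

Since $M^k/k!\le e^M$, we have

$$
\log k!\ge k\beta L-M\log e\qquad(k\ge0). \tag{14}
$$

Combining these bounds with (11)–(13) gives

$$
nH(Y^j\mid U)\le n\big(H(Y^j)-\beta\big)+o(M).
$$

This is (9), because $n/M_j$ is a positive constant.

*Step 4: shuffling the reads.* Now list the $j|T|$ individual reads of $\tilde{\mathbf y}_T$ in a uniformly random order $\sigma$, and call the list $\mathcal L$. Then

$$
H(\tilde{\mathbf y}_T\mid G,T)+\mathbb E\log(j|T|)!=H(\mathcal L\mid G,T)+H(\sigma\mid\mathcal L,G,T).
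$$

As in Step 3, the first term on the right is at most $(jnL/m)(H(Y_1)+o(1))$.

We claim that the second term is $o(ML)$. In the second experiment, all reads in $\mathcal L$ are observed reads, because $D_i\ge j$ on $B$. Take $M_{\rm C}$ reads whose deletion destroys all accepted mixed sets, and mark every read in $\mathcal L$ whose tuple contains one of them. The marks and the origins of the marked reads can be described with $O(M)+jM_{\rm C}\log M$ bits.

Among the unmarked reads, the accepted sets of size $j$ are exactly the true tuples, and $\varphi$ returns their origins. The order within the tuples takes $O(M)$ further bits. The claim now follows from (A).

Using (11)–(14) again, we obtain

$$
nH(Y^j\mid U)\le nj\big(H(Y_1)-\beta\big)+o(M).
$$

Subtracting $njH(Y_1\mid X)$ from both sides proves (10). $\blacksquare$

### C. Proof of Main Statement

Let $R^*$ denote the right side of (3).

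*Achievability.* If $\beta\ge C_1$, every feasible distribution has $F_j=0$. Then $F_d=0$ for all $d$, and $R^*=0$. So assume $\beta<C_1$ and $R^*>0$.

Take an optimal pair $j,P_{UX}$. Mix it, on a disjoint alphabet for $U$, with a small weight of the distribution in which $U=X$ and $X$ achieves $C_1$. The latter has $F_j=0<g_j$. Under mixing, $F_j$ is linear and $g_j$ is concave. We may thus assume $F_j<g_j$, at an arbitrarily small loss of rate. By (1), $F_d<g_d$ for all $d\ge j$.

Fix a large $\Delta$ and a small $\epsilon$. Let $e(d)=\min\{d,\Delta\}$ for $d\ge j$, and $e(d)=0$ otherwise. Set

$$
R_{\rm in}=\mathbb EF_{e(D)}-2\epsilon,\qquad R_{\rm out}=1-2\epsilon .
$$

Choose $K$ so large that $KR_{\rm in}>\beta$, which ensures that the Reed–Solomon code exists. By the law of large numbers, we may also require that the mean of $K$ independent copies of $F_{e(D)}$ falls below $R_{\rm in}+\epsilon$ with probability less than $\epsilon$.

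For every message, the stored pairs $(\mathbf u_i,\mathbf x_i)$ are independent with law $P_{UX}^L$. Call $(i,S)$ a *false match* if $j\le|S|\le\Delta$, the set $S$ matches $i$, and $S$ contains a read of another strand. For small $\delta$, Lemma 2 shows that the expected number of false matches is $o(M)$. Every accepted mixed set gives a false match, so $\mathbb E[M_{\rm C}]=o(M)$.

Call strand $i$ *good* if the following hold:

- no false match has index $i$;
- no false match consists only of reads of strand $i$;
- every set of at most $\Delta$ reads of strand $i$ is jointly typical with $(\mathbf u_i,\mathbf x_i)$.

Each false match spoils at most two strands, and the last condition fails with probability $o(1)$. Hence all but $o(M)$ strands are good on average. For a good strand, $S_i$ consists of exactly $e(D_i)$ of its own reads.

Consider a block of good strands with $\sum_iF_{e(D_i)}\ge K(R_{\rm in}+\epsilon)$. The stored symbol passes the test of the inner decoder. Given the addresses, the strands of any other symbol value are independent of the stored strands and the reads. They pass with probability at most $2^{-KL(R_{\rm in}+\epsilon-\delta')}$. For $\delta'<\epsilon$, a union bound shows that the block is decoded correctly with probability tending to one.

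By comparison with the Poisson model, the fraction of blocks with $\sum_iF_{e(D_i)}<K(R_{\rm in}+\epsilon)$ is at most $\epsilon$ with probability tending to one. The outer decoder thus sees a fraction of at most $\epsilon+o(1)$ erasures and $o(1)$ errors, and it succeeds.

Every good strand with $D_i\ge j$ is located, so the same inner and outer decoders also establish (B). Averaging over the random tables yields a fixed sequence of codes for which both error probabilities and $\mathbb E[M_{\rm C}]/M$ vanish. Letting $\epsilon\to0$ and $\Delta\to\infty$ proves achievability.

*Converse.* Consider an index-first decodable sequence of rate $R$. Let $O$ be the labeled reads of the located strands. Fano's inequality gives $MLR\le I(\mathbf x;O)+o(ML)$.

We may pass to the Poisson model. Condition (A) survives, since the added reads can be deleted. The original $O$ is determined by its Poisson version, the original draw counts and located set, and the reads of the affected strands. This additional information has entropy $o(ML)$.

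Fix $\Delta$ and $m$. A strand outside $\bigcup_jB_j$ has $D_i<J_i$. If also $D_i\le\Delta$, a union bound over the subsets of its reads shows that, given $\mathbf x$ and $\mathbf D$, it is located with probability at most $2^\Delta/m$. On average, the located strands outside $\bigcup_jB_j$ therefore have at most $\kappa M$ reads, where

$$
\kappa=\Delta2^\Delta/m+\mathbb E\big[D\,\mathbf 1\{D>\Delta\}\big].
$$

The vector $\mathbf D$ is independent of $\mathbf x$. The vector $\mathbf J$ and the located set have entropy $O(M)$. Given $\mathbf x$ and $\mathbf D$, the reads of different sets $B_j$ are independent. It follows that

$$
I(\mathbf x;O)\le\sum_{j\le\Delta}I\big(\mathbf x;(\mathbf y_i^{D_i})_{i\in B_j}\mid\mathbf D,\mathbf J\big)+\kappa ML\log|\mathcal Y|+O(M).
$$

Apply Lemma 4 to each term. Pass to a subsequence along which every $M_j/M$ converges to some $\mu_j$, and the laws of the posteriors converge for every $j$ with $\mu_j>0$. Note that $\sum_j\mu_j\le1$.

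If $\mu_j>0$, then (9) and (10) show that the limit law satisfies (4), so its objective is at most $R^*$. If $\mu_j=0$, the corresponding term is $o(ML)$. Hence (8) yields

$$
R\le R^*+\kappa\log|\mathcal Y|.
$$

Letting $m\to\infty$ and then $\Delta\to\infty$ completes the proof. $\blacksquare$

## IV. Numerical Results

We take the parameters of [1], namely the BSC with $p=0.1$ and $\beta=1/20$. The bias from Corollary 1.B is $\alpha^*\approx0.336$. For $c=1,2,4$, the condition in part 1 of that corollary holds, so $C_{\rm ix}=R_1$ can be evaluated from (6).

| $c$ | Appended index, $R_{\max}$ | Optimal index, $C_{\rm ix}$ | $C^\circ$ |
|---|---|---|---|
| 1 | 0.3645 | 0.3670 | 0.3708 |
| 2 | 0.5744 | 0.5806 | 0.5909 |
| 4 | 0.7762 | 0.7875 | 0.8078 |

Superposition recovers between 35% and 40% of the gap. By Theorem 1, no index-first scheme recovers more.

The factor from Corollary 1.C does not depend on $\beta$ and takes the following values.

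| $p$ | 0.001 | 0.01 | 0.0207 | 0.1 |
|---|---|---|---|---|
| $\rho(p)$ | 1.852 | 1.985 | 2.000 | 1.861 |

These factors describe the limit in which the rate tends to $1-\beta$. At the coverages of the first table, the penalty in reads is much smaller.
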